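\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}

\title{Delayed Projections for Finite Sums:\\ The Exact Minimax Number of Projections at Accelerated Variance-Reduced Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an average of $N$ smooth, strongly convex functions with condition number $\kappa$ under linear constraints, when projections are expensive. The accelerated delayed projection method of Li and Zhang needs $\widetilde O(\kappa^{2/3})$ projections. Later methods reach the order $\sqrt\kappa$ with an optimal number of stochastic gradients. We show that the projection count can be made exactly optimal at the same order of gradient cost. After $K$ projections, our variance-reduced method has mean squared error at most $\|x_0-x^*\|^2/T_K(\frac{\kappa+1}{\kappa-1})^2$, where $T_K$ is the Chebyshev polynomial. For every $K$, no randomized algorithm with feasible output has a better guarantee, even if it knows the objective and has unlimited computation. Yet our method reaches relative accuracy $\varepsilon$ with $O(N\ln\ln N+(N+\sqrt{N\kappa})\ln(2/\varepsilon))$ component gradients. It needs no proximal oracle for the objective and applies to every closed convex feasible set. If only the average is strongly convex, it comes within any fixed factor greater than one of the minimax count, at the same order of gradient cost. We also give a federated version.
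\end{abstract}

\section{Introduction}

A linearly constrained problem (LCP) asks for the minimizer of a convex function $F$ over a subspace $\{x:A^\top x=0\}$. Examples include network flow problems and the consensus form of distributed learning, where a projection is a round of communication. When $F$ averages $N$ losses, a method consumes two resources, projections and component gradients. We ask how much of one must be spent to save the other.

Li and Zhang~\cite{LZ} proposed taking $E$ stochastic steps between projections. For $E>1$, the best projection complexity proved for their accelerated method DP-ASVRG is $\widetilde O(\kappa^{2/3})$ (their Theorem~5.1 and Corollary~5.1). They asked whether delayed projections can reach $\widetilde O(\sqrt\kappa)$, and whether they work for sets other than subspaces.

\subsection{Motivation}

The orders of magnitude are now understood. ProxSkip~\cite{ProxSkip} uses $\widetilde O(\sqrt\kappa)$ projections, and Sadiev et al.~\cite{SKR} reduce its gradient cost. Minibatch Katyusha~\cite{Katyusha} and its decentralized versions~\cite{LLF} combine this order with $\widetilde O(N+\sqrt{N\kappa})$ component gradients. Fewer rounds are possible under similarity assumptions~\cite{Sliding,SDANE}, which we do not make.

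The sharpest projection counts come from far more expensive methods. Prox-ITEM~\cite{ProxITEM} takes one full gradient per projection and contracts the distance to the solution at rate $1-1/\sqrt\kappa$. This is optimal among deterministic methods of that kind~\cite{DT}. Peaceman--Rachford splitting has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$~\cite{GB,FedSplit}, so it needs about half as many projections. However, it solves a regularized problem over all $N$ losses exactly before each one. Recent refinements of this rate require extra regularity of the second operator~\cite{BRT}, which a constraint does not provide.

One might expect that a method which samples only about $\sqrt N$ losses per projection must pay for the noise with additional projections. We prove that it need not pay even one.

\subsection{Our Contribution}

For $\varepsilon\in(0,1)$, put
\begin{equation}\label{eq:Kstar}
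\omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
K^*(\varepsilon)=\Big\lceil\frac{\arccosh(1/\varepsilon)}{\omega}\Big\rceil
\le\Big\lceil\frac{\sqrt\kappa}{2}\ln\frac2\varepsilon\Big\rceil .
\end{equation}
Note that $\cosh(K\omega)=T_K(\frac{\kappa+1}{\kappa-1})$. Table~\ref{tab} compares the following results with earlier work.

\begin{itemize}
\item For strongly convex components, our method reaches relative accuracy $\varepsilon$ with $K^*(\varepsilon)$ projections and
\[
O\Big(N\ln\ln(N+3)+\frac{N\ln(2/\varepsilon)}{\ln(1+\sqrt{N/\kappa})}\Big)
\]
component gradients (Corollary~\ref{cor:exact}). This joint guarantee is our main result. The gradient bound has the form of the one for VRADA~\cite{VRADA}, which projects after every sample.
\item Fewer than $K^*(\varepsilon)$ projections do not suffice for LCPs, however much computation is allowed (Theorem~\ref{thm:lower}).
\item For components that are only convex, as in~\cite{LZ}, $\lceil(1+2\eta)K^*(\varepsilon)\rceil$ projections suffice. The gradient term $\sqrt{N\kappa}$ then becomes $\sqrt{N\kappa/\eta}$ (Corollary~\ref{cor:convex}).
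\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Method & Projections & Component gradients\\ \hline
DP-ASVRG~\cite{LZ}, tuned for projections & $\widetilde O(\kappa^{2/3})$ & $\widetilde O(N\kappa^{2/3})$\\
DP-ASVRG~\cite{LZ}, tuned for gradients, $N>\kappa$ & $\widetilde O(\kappa)$ & $\widetilde O(N)$\\
Minibatch acceleration~\cite{Katyusha,LLF} & $O(\sqrt\kappa\,\Lambda)$ & $O((N+\sqrt{N\kappa})\Lambda)$\\
Prox-ITEM~\cite{ProxITEM} & $\approx\sqrt\kappa\,\Lambda$ & $\approx N\sqrt\kappa\,\Lambda$\\
Peaceman--Rachford~\cite{GB} & $\approx\frac12\sqrt\kappa\,\Lambda$ & needs the exact prox of $F$\\ \hline
Corollary~\ref{cor:exact} & $K^*(\varepsilon)\approx\frac12\sqrt\kappa\,\Lambda$ & $O((N+\sqrt{N\kappa})\Lambda)$\\
Lower bound, Theorem~\ref{thm:lower} & $K^*(\varepsilon)$ & any number\\ \hline
\end{tabular}
\caption{Complexities for strongly convex components as $\varepsilon\to0$, with $\Lambda=\ln(1/\varepsilon)$. The sign $\approx$ gives the leading term for large $\kappa$. The first two rows have $E>1$.}
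\label{tab}
\end{table}

The method combines several known ideas. Its outer loop is a Peaceman--Rachford iteration, and varying step sizes were used to accelerate splitting methods in~\cite{CP,DY,FDR}. Its inner loop uses the SVRG estimator~\cite{SVRG}, Katyusha's pull towards the snapshot~\cite{Katyusha}, randomly refreshed reference points~\cite{Loopless}, and a state carried between rounds as in gradient sliding~\cite{Lan}. Stages lengthen in the spirit of~\cite{VRADA}. The potential function is the slack in the smooth convex interpolation inequality~\cite{THG}, as in the analysis of ITEM~\cite{ITEM}.

Our key observation is that this slack also dominates the variance of the SVRG estimator. On the instances that make projections hardest to save, both quantities vanish. Sampling noise can therefore be absorbed without weakening the rate.

\section{The Problem Setup and Notation}

We consider
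\[
\min_{x\in\C}F(x),\qquad F=\frac1N\sum_{i=1}^NF_i ,
\]
where $\C\subseteq\R^p$ is nonempty, closed and convex, with Euclidean projection $P_\C$. An LCP is the case of a subspace. Let $x^*$ be the solution and $\Delta=\|x_0-x^*\|$. A random point $\hat y\in\C$ is \emph{$\varepsilon$-accurate} if $\E\|\hat y-x^*\|^2\le\varepsilon^2\Delta^2$. Constants in $O(\cdot)$ are absolute.

\begin{asmp}[The average]\label{as:F}
$F$ is $L$-smooth and $\mu$-strongly convex on $\R^p$, with $\mu>0$ and $\kappa=L/\mu\ge5$.
\end{asmp}

We combine this with one of two conditions on the components.

\begin{asmp}[Strongly convex components]\label{as:sc}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex.
\end{asmp}

\begin{asmp}[Convex components]\label{as:c}
Each $F_i$ is convex and $\bar L$-smooth, where $\bar L\ge L$.
\end{asmp}

The first covers convex losses with a ridge penalty. The second, with $\bar L=L$, is the finite-sum setting of~\cite{LZ}.

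Write $D_F(a,b)=F(a)-F(b)-\ip{\nabla F(b)}{a-b}$. Given $(\mu,L)$, define
\begin{gather*}
\ell=L-\mu,\qquad f=F-\tfrac\mu2\|\cdot\|^2,\qquad T(x)=x-\nabla f(x)/\ell,\\
R(a,b)=D_f(a,b)-\tfrac1{2\ell}\|\nabla f(a)-\nabla f(b)\|^2 .
\end{gather*}
Since $f$ is convex and $\ell$-smooth, $R\ge0$~\cite[Theorem~2.1.5]{Nesterov}. Let
\[
\V(a,b)=\frac1N\sum_{i=1}^N\big\|\nabla F_i(a)-\nabla F_i(b)-\nabla F(a)+\nabla F(b)\big\|^2 .
\]
The function $\V$ is symmetric and satisfies $\V(a,c)\le2\V(a,b)+2\V(b,c)$.

\begin{defn}
A triple $(\mu,L,\rho)$ with $\rho\ge1$ is \emph{admissible} if Assumption~\ref{as:F} holds with these $\mu,L$, and
\begin{equation}\label{eq:adm}
\V(a,b)\le2\rho\ell\,R(a,b)\qquad\text{for all }a,b\in\R^p .
\end{equation}
\end{defn}

\begin{lem}[The slack dominates the variance]\label{lem:adm}
Let Assumption~\ref{as:F} hold.
\begin{enumerate}
\item Under Assumption~\ref{as:sc}, the triple $(\mu,L,1)$ is admissible.
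\item Under Assumption~\ref{as:c}, the triple $\big((1-\eta)\mu,\ \frac{L}{1-\eta},\ \frac{4\bar L}{\eta L}\big)$ is admissible for every $\eta\in(0,1)$.
\end{enumerate}
\end{lem}

The customary variance bound has a Bregman divergence in place of $R$. That divergence stays positive in directions of maximal curvature, where an exact analysis has nothing to spare.

\section{Delayed Projected Chebyshev SVRG}

\subsection{The Algorithm}

Fix an admissible triple and the corresponding $\omega$ from~\eqref{eq:Kstar}. All parameters below are deterministic and independent of $K$. For $k\ge0$, set
\begin{gather*}
s_k=\sinh k\omega,\qquad c_k=\cosh k\omega,\qquad a_k=s_{k+1}^2-s_k^2,\qquad \alpha_k=a_k/16,\\
\gamma_k=\frac{s_k}{c_k\sqrt{L\mu}},\qquad \tau_k=\frac{\ell\gamma_k}{1+\mu\gamma_k}.
\end{gather*}

A \emph{round} consists of one projection followed by $E=16$ inner iterations. Rounds are grouped into \emph{stages}, each with its own snapshot $w$. Let $m=\max\{1,\sqrt{N/\rho}\}$ and $k_1=1$. Let $k_{i+1}$ be the least $k>k_i$ with $\sum_{j=k_i}^ks_j>ms_{k_i}$. Stage $i$ consists of the rounds $k_i\le k<k_{i+1}$. For these rounds, set
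\[
W_i=\sum_{j=k_i}^{k_{i+1}-1}s_j,\qquad
\beta_k=\frac{s_{k_i}^2}{4(s_k+s_{k+1})W_i},\qquad
B_k=\Big\lceil\frac{8\rho}{\beta_k}\Big\rceil .
\]
Then $s_{k_i}\le W_i\le ms_{k_i}$ and $\beta_k\le1/8$.

In round $k$, gradients of $f$ are estimated by
\[
\widehat\nabla f(x)=\frac1{B_k}\sum_{j=1}^{B_k}\big(\nabla F_{i_j}(x)-\nabla F_{i_j}(w)\big)+\nabla F(w)-\mu x .
\]
Every call draws fresh, independent, uniform indices. If $B_k\ge N$, we use the exact gradient instead. In both cases the estimate is unbiased, with variance at most $\V(x,w)/B_k$.

\begin{algorithm}[t]
\caption{Delayed Projected Chebyshev SVRG (DP-CSVRG)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} initial point $x_0$, number of projections $K\ge1$, admissible triple $(\mu,L,\rho)$.
\STATE $u_0\gets x_0$, \ $h_0\gets\nabla F(x_0)$, \ $v\gets x_0$
\FOR{$k=1$ \textbf{to} $K$}
\STATE $r_k\gets u_{k-1}-\gamma_kh_{k-1}$, \ $y_k\gets P_\C(r_k)$ \quad\# the only projection of the round
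\STATE \textbf{if} $k=K$ \textbf{then return} $y_K$
\STATE $z_k\gets2y_k-r_k$, \ $\bar z_k\gets z_k/(1+\mu\gamma_k)$
\IF{round $k$ begins a stage}
\STATE $w\gets v$, \ compute $\nabla F(w)$, \ $M\gets s_k^2/2$
\ENDIF
\FOR{$t=1$ \textbf{to} $16$}
\STATE $x\gets\dfrac{\bar z_k+\tau_k(1-\beta_k)\big(v-\widehat\nabla f(v)/\ell\big)+\tau_k\beta_kT(w)}{1+\tau_k}$
\STATE $g_{k,t}\gets\widehat\nabla f(x)$
\STATE $M\gets M+\alpha_k(1+\tau_k\beta_k)$
\STATE with probability $\alpha_k(1+\tau_k)/M$, using a fresh coin, set $v\gets x$
\ENDFOR
\STATE $g_k\gets\frac1{16}\sum_tg_{k,t}$, \ $u_k\gets\bar z_k-\tau_kg_k/\ell$, \ $h_k\gets g_k+\mu u_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} stores a constant number of vectors. With the conventions $z_0=\bar z_0=x_0$ and $g_0=\nabla f(x_0)$, it maintains
\begin{equation}\label{eq:res}
u_k+\gamma_kh_k=z_k\qquad(0\le k<K).
\end{equation}
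If $h_k$ were $\nabla F(u_k)$, then $u_k$ would be a proximal point of $F$. Sixteen noisy steps generally come nowhere near that point, since the proximal problem can have condition number of order $\sqrt\kappa$. Our analysis does not bound this error. It shows that the one inequality needed from a proximal step still holds after taking expectations and summing over rounds.

\subsection{Convergence Analysis}

Put $g^*=\nabla f(x^*)$ and define the concave quadratic
\[
\Gamma_k(g)=\Big\langle g-g^*,\ \bar z_k-\frac{1+\tau_k}{\ell}\,g-T(x^*)\Big\rangle .
\]
The first lemma accounts for the projections.

\begin{lem}[Descent]\label{lem:descent}
For every realization of Algorithm~\ref{alg},
\[
c_K^2\|y_K-x^*\|^2\le\Delta^2-\frac{\ell}{L\mu}\sum_{k=0}^{K-1}a_k\Gamma_k(g_k).
\]
\end{lem}

An individual residual $\Gamma_k(g_k)$ may be negative, because of both sampling and the short inner loop. The next lemma is the core of the argument.

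\begin{lem}[Residual]\label{lem:residual}
The probabilities in Algorithm~\ref{alg} lie in $[0,1]$, and
$\E\sum_{k=0}^{K-1}a_k\Gamma_k(g_k)\ge0$.
\end{lem}

\begin{thm}\label{thm:main}
For every admissible triple, every nonempty closed convex $\C$ and every $K\ge1$, Algorithm~\ref{alg} returns $y_K\in\C$ with
\begin{equation}\label{eq:main}
\E\|y_K-x^*\|^2\le\frac{\Delta^2}{\cosh^2(K\omega)} .
\end{equation}
It uses $K$ projections and fewer than $16K$ inner iterations. On every run, the number of component gradients is
\begin{equation}\label{eq:cost}
O\Big(N\ln\ln(N+3)+\frac{NK\omega}{\ln(1+\omega\sqrt{N/\rho})}\Big).
\end{equation}
\end{thm}

\begin{cor}[Strongly convex components]\label{cor:exact}
Under Assumptions~\ref{as:F} and~\ref{as:sc}, an $\varepsilon$-accurate point is found with $K^*(\varepsilon)$ projections and
\[
O\Big(N\ln\ln(N+3)+\frac{N\ln(2/\varepsilon)}{\ln(1+\sqrt{N/\kappa})}\Big)
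\]
component gradients. The second term is at most $(N+\sqrt{N\kappa})\ln(2/\varepsilon)$.
\end{cor}

\begin{cor}[Convex components]\label{cor:convex}
Under Assumptions~\ref{as:F} and~\ref{as:c}, for every $\eta\in(0,1/4]$, an $\varepsilon$-accurate point is found with $\lceil(1+2\eta)K^*(\varepsilon)\rceil$ projections and
\[
O\Big(N\ln\ln(N+3)+\Big(N+\sqrt{\frac{N\bar L}{\eta\mu}}\Big)\ln\frac2\varepsilon\Big)
\]
component gradients. Here $K^*$ is computed from the condition number $L/\mu$ of the average.
\end{cor}

Three comparisons help to place these bounds.
\begin{itemize}
\item For an LCP, $\nabla F(x^*)$ is orthogonal to $\C$. Smoothness and~\eqref{eq:main} then give $\E F(y_K)-F(x^*)\le2L\Delta^2e^{-4K/\sqrt\kappa}$. Thus $\sqrt\kappa$ also replaces $\kappa^{2/3}$ in the function-value criterion of~\cite{LZ}.
\item For any deterministic method with $K$ first-order oracle calls to $F$, the worst-case distance in dimension $2K+1$ is at least $\kappa^{-1/4}(1-\kappa^{-1/2})^K\Delta$, even without constraints~\cite[Corollary~3]{DT}. As $\varepsilon\to0$ and then $\kappa\to\infty$, such a method with one call per projection needs twice as many projections as ours.
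\item As $\varepsilon\to0$, the gradient bound of Corollary~\ref{cor:exact} matches the lower bound $\Omega(\sqrt{N\kappa}\ln(1/\varepsilon))$ for randomized methods when $\kappa\gg N$~\cite{WS}. When $N\gg\kappa$, it matches the bound $\Omega(N\ln(1/\varepsilon)/\ln(N/\kappa))$, proved in~\cite{Hannah} for a class of oblivious methods.
\end{itemize}

\section{A Matching Lower Bound on Projections}

We give the algorithm a complete description of $F$, the point $x_0=0$, randomness and unlimited computation. It learns the subspace $\C$ only through $K$ adaptive calls to $P_\C$. Its output must be feasible for every subspace and every random seed. The queries are unrestricted.

\begin{thm}\label{thm:lower}
Let $0<\mu<L$, $\Delta>0$, $K\ge1$ and $\delta\in(0,1)$. There are a dimension $p$, an $L$-smooth and $\mu$-strongly convex quadratic $F$, and a random subspace $\C\subseteq\R^p$ with $\|x^*\|=\Delta$, such that every algorithm as above satisfies
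\[
\E\|\hat y-x^*\|^2\ge\frac{(1-\delta)\Delta^2}{\cosh^2(K\omega)} .
\]
\end{thm}

Take all $F_i$ equal to $F$ and let $\delta\to0$. Together with Corollary~\ref{cor:exact}, this shows that the dimension-free minimax number of projections under Assumptions~\ref{as:F} and~\ref{as:sc} is exactly $K^*(\varepsilon)$, for every $N$ and $\varepsilon$. Allowing infeasible outputs saves at most one projection, since projecting the output cannot increase its error.

The Chebyshev value is classical for quadratics accessed through matrix-vector products~\cite{Nemirovski}. Here the matrix is known, so we hide the spectrum in the angles between $\C$ and the two eigenspaces of the Hessian. Adaptive queries are handled by revealing a random rotation gradually, as in~\cite{SAR,Chewi}.

\section{Applications in Federated Optimization}

Suppose device $j\in\{1,\dots,n\}$ holds losses $f_{j,1},\dots,f_{j,N}$, and let $\theta^*$ minimize the sum of all losses. Following~\cite{LZ}, stack the local variables and put
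\[
F_i(x)=\sum_{j=1}^nf_{j,i}(x^{(j)}),\qquad \C=\{x:x^{(1)}=\dots=x^{(n)}\}.
\]
The projection averages the blocks. With a shared random seed, every other operation of Algorithm~\ref{alg} acts on each block separately. In particular, snapshot gradients are never communicated. Squared distances between consensus vectors scale by $n$, so Theorem~\ref{thm:main} and Lemma~\ref{lem:adm} give the following.

\begin{cor}[Local CSVRG]
Let every $f_{j,i}$ be $L$-smooth and $\mu$-strongly convex, with $\kappa\ge5$, and let all devices start from $\theta_0$. After $K$ rounds, each averaging one vector per device, the common output satisfies
\[
\E\|\hat\theta-\theta^*\|^2\le\frac{\|\theta_0-\theta^*\|^2}{\cosh^2(K\omega)} .
\]
The number of gradients per device is bounded by~\eqref{eq:cost} with $\rho=1$.
\end{cor}

Theorem~\ref{thm:lower} concerns an unknown subspace, so it is not a lower bound for communication protocols.

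\section{Conclusion and Discussions}

For finite sums with strongly convex components, accelerated variance reduction is compatible with the smallest possible number of projections, at every accuracy. Some questions remain.

\paragraph{Convex components.} We do not know whether the factor $1+2\eta$ in Corollary~\ref{cor:convex} can be removed at the same order of gradient cost.

\paragraph{Other criteria.} Our exact result concerns mean squared distance with $\mu>0$. We do not claim exact constants for function values, and we do not treat $\mu=0$.

\paragraph{The gradient constant.} The interval $16$ and the batch sizes were chosen to keep the proof short. The resulting constant in~\eqref{eq:cost} is large, and we have not studied practical tuning.

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Useful Lemmas}

\begin{lem}[Three-point identity]\label{lem:three}
Let $\phi(x)=R(x,x^*)\ge0$. For all $a,x\in\R^p$,
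\[
\ip{\nabla f(x)-g^*}{T(x)-T(a)}=\phi(x)-\phi(a)+R(a,x).
\]
\end{lem}
\begin{proof}
Put $\tilde f=f-\|\nabla f\|^2/(2\ell)$. Expanding the square in the definition of $R$ gives
\[
R(a,b)=\tilde f(a)-\tilde f(b)-\ip{\nabla f(b)}{T(a)-T(b)}.
\]
Substitute this for the three terms on the right side of the claim. The values of $\tilde f$ cancel.
\end{proof}

\begin{lem}[Parameters]\label{lem:par}
We have $2/\sqrt\kappa\le\omega<1$. For $k\ge1$,
\[
s_{k+1}\le3s_k,\qquad \tau_k\ge1,\qquad a_k\tau_k=2s_k(s_k+s_{k+1}),\qquad \alpha_k\tau_k\le s_k^2/2 .
\]
\end{lem}
\begin{proof}
The definition of $\omega$ gives
\[
\omega=2\artanh\kappa^{-1/2},\qquad \cosh\omega=\frac{L+\mu}\ell\le\frac32,\qquad \sinh\omega=\frac{2\sqrt{L\mu}}\ell .
\]
The bounds on $\omega$ follow. Also $s_{k+1}+s_{k-1}=2s_k\cosh\omega\le3s_k$. By the addition formula,
\[
s_{k+1}-s_k=\frac{2(\mu s_k+\sqrt{L\mu}\,c_k)}{\ell},\qquad\text{so}\qquad \tau_k=\frac{2s_k}{s_{k+1}-s_k}.
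\]
The remaining claims follow from this expression and $s_{k+1}\le3s_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
For part 1, each $f_i=F_i-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth. Therefore
\[
2\ell D_f(a,b)\ge\frac1N\sum_i\|\nabla f_i(a)-\nabla f_i(b)\|^2=\|\nabla f(a)-\nabla f(b)\|^2+\V(a,b),
\]
which is~\eqref{eq:adm} with $\rho=1$.

For part 2, Assumption~\ref{as:F} holds for every pair $(t\mu,L/t)$ with $t\in(0,1]$. Let $\ell_t$ and $R_t$ correspond to this pair. Write
\[
d=a-b,\qquad e=\nabla F(a)-\nabla F(b),\qquad D=D_F(a,b),\qquad D'=\ip ed-D=D_F(b,a)\ge0 .
\]
Direct expansion gives
\[
q(t):=\frac tL\,2\ell_tR_t(a,b)=2D-t\Big(\mu\|d\|^2+\frac{\|e\|^2}L\Big)+\frac{2t^2D'}\kappa .
\]
Hence $q(t)=tq(1)+2(1-t)(D-tD'/\kappa)$, where $q(1)\ge0$. From $\|e\|^2\le2LD$ and $\|d\|^2\le2D/\mu$ we get $D'\le(2\sqrt\kappa-1)D$. Thus
\[
D-tD'/\kappa\ge(1-\kappa^{-1/2})^2D\ge D/4 .
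\]
At $t=1-\eta$ this yields $2\ell_tR_t(a,b)\ge\eta LD/2$. Finally, convexity and smoothness of the components give $\V(a,b)\le2\bar LD$.
\end{proof}

\section{Proof of Delayed Projected Chebyshev SVRG}

All iterates take finitely many values, so every expectation below is finite.

\subsection{Descent Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $h^*=\nabla F(x^*)$ and $\lambda=\sqrt{L\mu}$. Define
\[
I_k=c_k^2\|z_k-x^*-\gamma_kh^*\|^2,\qquad J_k=c_k^2\|r_k-x^*+\gamma_kh^*\|^2 .
\]
Then $I_0=\Delta^2$.

\emph{Across a projection.} For $k\ge1$, put $Y=y_k-x^*$ and $X=y_k-r_k-\gamma_kh^*$. The projection satisfies $\ip{y_k-r_k}{Y}\le0$, and optimality of $x^*$ gives $\ip{h^*}{Y}\ge0$. So $\ip XY\le0$. Since $J_k=c_k^2\|Y-X\|^2$ and $I_k=c_k^2\|Y+X\|^2$,
\begin{equation}\label{eq:proj}
J_k\ge I_k\quad(1\le k<K),\qquad J_K\ge c_K^2\|y_K-x^*\|^2 .
\end{equation}

\emph{Between projections.} For $0\le k<K$, put $U=u_k-x^*$, $H=h_k-h^*$ and $G=g_k-g^*=H-\mu U$. We have
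\[
a_k=c_{k+1}^2-c_k^2=\sinh((2k+1)\omega)\sinh\omega
\]
and
\[
2(c_ks_k+c_{k+1}s_{k+1})=2\sinh((2k+1)\omega)\cosh\omega=a_k\frac{L+\mu}{\lambda}.
\]
Using~\eqref{eq:res} and $r_{k+1}=u_k-\gamma_{k+1}h_k$,
\begin{align*}
I_k-J_{k+1}&=\|c_kU+s_kH/\lambda\|^2-\|c_{k+1}U-s_{k+1}H/\lambda\|^2\\
&=\frac{a_k}{L\mu}\big[(L+\mu)\ip UH-L\mu\|U\|^2-\|H\|^2\big]\\
&=\frac{a_k\ell}{L\mu}\ip{G}{U-G/\ell}=\frac{a_k\ell}{L\mu}\Gamma_k(g_k).
\end{align*}
Sum over $k$ and apply~\eqref{eq:proj}.
\end{proof}

\subsection{Residual Lemma}

\begin{lem}[One inner iteration]\label{lem:step}
Consider inner iteration $t$ of round $k\ge1$, and condition on everything before it. With $\tau=\tau_k$ and $\beta=\beta_k$,
\[
\E\,\Gamma_k(g_{k,t})\ge(1+\tau)\E\phi(x)-\tau(1-\beta)\phi(v)-\tau\beta\phi(w).
\]
\end{lem}
\begin{proof}
Let
\[
\zeta=\widehat\nabla f(v)-\nabla f(v),\qquad \xi=g_{k,t}-\nabla f(x),\qquad G=\nabla f(x)-g^* .
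\]
Then $\E\zeta=0$, the point $x$ is a function of $\zeta$, and $\E[\xi\mid\zeta]=0$. Solving the definition of $x$ for $\bar z_k$ gives
\[
\bar z_k-\frac{1+\tau}\ell g_{k,t}-T(x^*)=Z+\frac{\tau(1-\beta)}\ell\zeta-\frac{1+\tau}\ell\xi ,
\]
where
\[
Z=[T(x)-T(x^*)]+\tau(1-\beta)[T(x)-T(v)]+\tau\beta[T(x)-T(w)].
\]
Take the inner product with $G+\xi$ and then expectations:
\begin{equation}\label{eq:split}
\E\,\Gamma_k(g_{k,t})=\E\ip GZ+\frac{\tau(1-\beta)}\ell\E\ip G\zeta-\frac{1+\tau}\ell\E\|\xi\|^2 .
\end{equation}
Apply Lemma~\ref{lem:three} with $a=x^*,v,w$, and drop $R(x^*,x)\ge0$. This gives
\begin{equation}\label{eq:gain}
\ip GZ\ge(1+\tau)\phi(x)-\tau(1-\beta)\phi(v)-\tau\beta\phi(w)+\tau\big[(1-\beta)R(v,x)+\beta R(w,x)\big].
\end{equation}

It remains to show that the last bracket pays for the noise. Let $x^\circ$ be the point obtained by setting $\zeta=0$ in the definition of $x$. It is fixed under our conditioning, and $\|x-x^\circ\|\le\|\zeta\|/\ell$. Since $f$ is $\ell$-smooth,
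\[
\E\ip G\zeta=\E\ip{\nabla f(x)-\nabla f(x^\circ)}{\zeta}\ge-\E\|\zeta\|^2 .
\]
The loss from the last two terms of~\eqref{eq:split} is therefore at most
\begin{align*}
\frac{\tau(1-\beta)\V(v,w)+(1+\tau)\E\V(w,x)}{\ell B_k}
&\overset{(a)}\le\frac{\tau}{\ell B_k}\E\big[2(1-\beta)\V(v,x)+4\V(w,x)\big]\\
&\overset{(b)}\le\frac{\rho\tau}{B_k}\E\big[4(1-\beta)R(v,x)+8R(w,x)\big]\\
&\overset{(c)}\le\tau\,\E\big[(1-\beta)R(v,x)+\beta R(w,x)\big].
\end{align*}
Here (a) uses $\V(v,w)\le2\V(v,x)+2\V(w,x)$ and $\tau\ge1$, (b) uses~\eqref{eq:adm}, and (c) uses $B_k\ge8\rho/\beta$. Combining this with~\eqref{eq:split} and~\eqref{eq:gain} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
\emph{Weights.} We introduce a second deterministic weight $M'$. At the start of stage $i$, set $M'=s_{k_i}^2/2$. At each inner iteration of round $k$, decrease $M'$ by $\alpha_k\tau_k\beta_k$. By Lemma~\ref{lem:par}, its decrease over round $k$ is
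\[
a_k\tau_k\beta_k=\frac{s_{k_i}^2}2\cdot\frac{s_k}{W_i}.
\]
Hence $M'$ stays nonnegative and reaches zero exactly at the end of the stage.

Each inner iteration increases $M+M'$ by $\alpha_k$. So $M+M'$ equals $s_k^2$ before the inner loop of round $k$ and $s_{k+1}^2$ after it. Throughout that loop,
\[
M\ge s_k^2-s_{k_i}^2/2\ge s_k^2/2\ge\alpha_k\tau_k .
\]
The update of $M$ can be written as
\begin{equation}\label{eq:M}
M^+=\big[M-\alpha_k\tau_k(1-\beta_k)\big]+\alpha_k(1+\tau_k).
\end{equation}
The bracket is nonnegative, so $\alpha_k(1+\tau_k)/M^+\in[0,1]$.

\emph{Potential.} Let $\Psi=M\phi(v)+M'\phi(w)\ge0$. At the end of stage $i$ we have $M'=0$ and $M=s_{k_{i+1}}^2$. The next stage sets $w=v$ and splits this weight equally, so $\Psi$ is unchanged.

By~\eqref{eq:M}, averaging over the coin of one inner iteration gives
\[
\E_{\rm coin}\Psi^+-\Psi=\alpha_k\big[(1+\tau_k)\phi(x)-\tau_k(1-\beta_k)\phi(v)-\tau_k\beta_k\phi(w)\big].
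\]
Lemma~\ref{lem:step} now yields $\alpha_k\E\,\Gamma_k(g_{k,t})\ge\E[\Psi^+-\Psi]$.

Let $\Psi_1=s_1^2\phi(x_0)$ be the initial potential, and let $\Psi_{k+1}$ be its value after round $k$. By concavity of $\Gamma_k$,
\[
a_k\E\,\Gamma_k(g_k)\ge\alpha_k\sum_{t=1}^{16}\E\,\Gamma_k(g_{k,t})\ge\E[\Psi_{k+1}-\Psi_k]\qquad(1\le k<K).
\]
For $k=0$, Lemma~\ref{lem:three} gives $a_0\Gamma_0(g_0)=s_1^2[\phi(x_0)+R(x^*,x_0)]\ge\Psi_1$. Summing, we obtain $\E\sum_{k<K}a_k\Gamma_k(g_k)\ge\E\Psi_K\ge0$.
\end{proof}

\subsection{Other Helper Lemmas}

\begin{lem}[Cost of a stage]\label{lem:stagecost}
Each stage uses $O(N)$ component gradients.
\end{lem}
\begin{proof}
The snapshot costs $N$. Round $k$ forms $32$ estimates, each costing at most $2\min\{B_k,N\}$. If $\rho>N$, then $m=1$ and every stage has a single round, which proves the claim. Otherwise $\rho m^2=N$. By Lemma~\ref{lem:par},
\[
B_k\le\frac{9\rho}{\beta_k}\le\frac{144\rho s_kW_i}{s_{k_i}^2}.
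\]
The sum of $B_k$ over stage $i$ is thus at most $144\rho W_i^2/s_{k_i}^2\le144\rho m^2=144N$.
\end{proof}

\begin{lem}[Number of stages]\label{lem:stages}
Algorithm~\ref{alg} begins at most $5K\omega/\ln(1+m\omega)+O(\ln\ln(m+3))$ stages.
\end{lem}
\begin{proof}
Set aside the last stage begun. For any other stage, write $k=k_i$, $k'=k_{i+1}$ and $n=k'-k\ge1$. By definition, $ms_k<(n+1)s_{k'}$. The function $e^{-t}\sinh(t)/t$ is decreasing, so
\begin{equation}\label{eq:stage}
m<2n\,\frac{k'}k\,e^{n\omega}.
\end{equation}
Call the stage \emph{long} if $5n\omega\ge\ln(1+m\omega)$, and \emph{short} otherwise. The lengths sum to at most $K$, so there are at most $5K\omega/\ln(1+m\omega)$ long stages.

If $k'\le2k$, then~\eqref{eq:stage} gives $1+m\omega<1+4n\omega e^{n\omega}\le e^{5n\omega}$, and the stage is long. A short stage therefore has $k'>2k$. It follows that $k'<2n$ and $k'\omega<\ln(1+m\omega)$. In particular,
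\[
k'<m\qquad\text{and}\qquad k'\omega<\ln(1+m).
\]
Since each short stage doubles the index, at most three have $k\ge m/12$, and $O(\ln\ln(m+3))$ have $k\omega\ge1$. At most one stage has $k\omega<1<k'\omega$.

The remaining short stages have $k<m/12$ and $k'\omega\le1$. For them,~\eqref{eq:stage} gives $m<6k'^2/k$, that is,
\[
\frac m{6k'}<\sqrt{\frac m{6k}} .
\]
The quantity $m/(6k)$ decreases from stage to stage and lies in $(2,m]$ at the start of each of these stages. Hence there are $O(\ln\ln(m+3))$ of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking expectations in Lemma~\ref{lem:descent} and applying Lemma~\ref{lem:residual} gives~\eqref{eq:main}. The initial gradient costs $N$. Since $\sqrt{N/\rho}\le m\le\sqrt N$, Lemmas~\ref{lem:stagecost} and~\ref{lem:stages} give~\eqref{eq:cost}.
\end{proof}

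\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Use the triple $(\mu,L,1)$ and $K=K^*(\varepsilon)$. Then $\cosh(K\omega)\ge1/\varepsilon$ and $K\omega\le1+\ln(2/\varepsilon)$. Insert this and $\omega\ge2/\sqrt\kappa$ in Theorem~\ref{thm:main}. The last claim follows from $1/\ln(1+t)\le1+1/t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Use the second triple of Lemma~\ref{lem:adm}, whose rate is $\omega_0=2\artanh((1-\eta)/\sqrt\kappa)$. For $0<t\le1/\sqrt5$,
\[
\frac{d\ln\artanh t}{d\ln t}=\frac t{(1-t^2)\artanh t}\le\frac54 .
\]
For $\eta\le1/4$, this gives
\[
\omega\ge\omega_0\ge(1-\eta)^{5/4}\omega\ge(1-5\eta/4)\,\omega\ge\frac{\omega}{1+2\eta}.
\]
So $K=\lceil(1+2\eta)K^*(\varepsilon)\rceil$ gives an $\varepsilon$-accurate point, and $K\omega_0=O(\ln(2/\varepsilon))$. Finally,
$\omega_0\sqrt{N/\rho}\ge(1-\eta)\sqrt{\eta N\mu/\bar L}$. Apply~\eqref{eq:cost} and $1/\ln(1+t)\le1+1/t$.
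\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

By scaling, we may take $\Delta=1$.

\subsection{A Small Instance}

Fix $L'\in(\mu,L)$. Let $t_0<\dots<t_K$ be the extremal points of the degree-$K$ Chebyshev polynomial on $[\mu,L']$. Let $l_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$. Interpolating the Chebyshev polynomial gives
\[
\Theta:=\sum_i|l_i|=T_K\Big(\frac{L'+\mu}{L'-\mu}\Big).
\]
Put $\xi_i=(|l_i|/\Theta)^{1/2}$, so that $\sum_i\xi_i^2=1$. Every polynomial $\psi$ of degree at most $K$ with $\psi(0)=1$ satisfies $\sum_il_i\psi(t_i)=1$. By Jensen's inequality,
\begin{equation}\label{eq:poly}
\sum_i\xi_i^2\psi(t_i)^2\ge\Big(\sum_i\xi_i^2|\psi(t_i)|\Big)^2\ge\Theta^{-2}.
\end{equation}

Split $\R^d$, with $d=2K+2$, into $K+1$ planes. Let $H_0$ equal $\mathrm{diag}(\mu,L)$ on each plane. Choose $\varphi_i\in[0,\pi/2)$ with $\mu\cos^2\varphi_i+L\sin^2\varphi_i=t_i$, and let $e_i$ be the vector $(\cos\varphi_i,\sin\varphi_i)$ in plane $i$. Let $P_0$ be the projection onto $\spn\{e_0,\dots,e_K\}$. Let $b$ have component $(t_i\xi_i/\cos\varphi_i,\,0)$ in plane $i$. Then
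\[
H_0b=\mu b,\qquad P_0H_0e_i=t_ie_i,\qquad P_0b=\sum_it_i\xi_ie_i .
\]
The minimizer of $\frac12\ip x{H_0x}-\ip bx$ on the range of $P_0$ is therefore the unit vector $x^\circ=\sum_i\xi_ie_i$.

Define
\[
\K_k=\spn\{(P_0H_0)^jP_0b:0\le j<k\},\qquad \mathcal E_k=\spn\{b\}+\K_k+H_0\K_k .
\]
For $y\in\K_K$ we have $x^\circ-y=\sum_i\psi(t_i)\xi_ie_i$ with $\psi$ as above. So~\eqref{eq:poly} gives
\begin{equation}\label{eq:dist}
\mathrm{dist}(x^\circ,\K_K)\ge1/\Theta .
\end{equation}
Since $H_0$ satisfies a quadratic equation, $\mathcal E_k$ is invariant under $H_0$. Also $P_0\mathcal E_k\subseteq\K_{k+1}$.

\subsection{Hiding the Subspace}

Take $n>Kd+1$ and a unit vector $e\in\R^n$. On $\R^p=\R^d\otimes\R^n$, set
\[
H=H_0\otimes I,\qquad P=P_0\otimes I,\qquad F(x)=\tfrac12\ip x{Hx}-\ip{b\otimes e}{x}.
\]
Let $Q$ be Haar distributed on the group of orthogonal matrices that commute with $H$ and fix $b\otimes e$. Let $\C$ be the range of $QPQ^\top$. Since $F$ is invariant under $Q$, the solution is $x^*=Q(x^\circ\otimes e)$, which has norm one.

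Fix the random seed of the algorithm. We construct subspaces $\{0\}=S_0\subseteq\dots\subseteq S_K\subseteq\R^n$ with $\dim S_k\le kd$. Put
\[
Z_k=\mathcal E_k\otimes e+\R^d\otimes S_k ,
\]
which is invariant under $H$. We reveal information about $Q$ so that the following hold after $k$ queries.
\begin{enumerate}
\item[(i)] The revealed information determines $S_k$, the restriction of $Q$ to $Z_k$, and the first $k$ answers. Conditionally on it, $Q$ is uniform among the group elements with that restriction.
\item[(ii)] The first $k$ answers lie in $Q(\K_k\otimes e+\R^d\otimes S_k)$.
\end{enumerate}
Both hold for $k=0$, because $Z_0=\spn\{b\otimes e\}$.

Suppose they hold for some $k<K$. The next query $q$ is then determined. Write $Q^\top q=q'+q''$ with $q'\in Z_k$ and $q''\perp Z_k$. By (i), $q'$ is known, and the components of $q''$ in the two eigenspaces of $H$ have known lengths. When nonzero, their directions are independent and uniform in the intersections of these eigenspaces with $Z_k^\perp$.

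We can thus represent the two components as multiples of the corresponding components of a standard Gaussian vector $X$ on $Z_k^\perp$. To do so, draw independent radii, and draw an independent direction for any component that vanishes.

Choose an orthonormal eigenbasis $b_1,\dots,b_d$ of $H_0$ in which every vector lies in $\mathcal E_k$ or in $\mathcal E_k^\perp$. Write $X=\sum_jb_j\otimes X_j$. The $X_j$ are independent standard Gaussian vectors, on $(S_k+\R e)^\perp$ if $b_j\in\mathcal E_k$ and on $S_k^\perp$ otherwise. Set
\[
S_{k+1}=S_k+\spn\{X_1,\dots,X_d\}.
\]
Reveal $X$, and then the restriction of $Q$ to $Z_{k+1}$.

Revealing $X$ conditions $Q$ only through its values on the two components of $q''$. These components lie in $\R^d\otimes S_{k+1}\subseteq Z_{k+1}$. By invariance of Haar measure, $Q$ is again uniform given its restriction to $Z_{k+1}$. Moreover,
\[
PQ^\top q=Pq'+Pq''\in\K_{k+1}\otimes e+\R^d\otimes S_{k+1}\subseteq Z_{k+1}.
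\]
So the answer $QPQ^\top q$ is determined, and (i) and (ii) hold for $k+1$.

\subsection{Bounding the Error}

Let $\C'$ be the span of the $K$ answers. Projection onto $\C'$ gives the same answers to the same queries. The algorithm must also be feasible for $\C'$, so $\hat y\in\C'$. By (ii),
\[
Q^\top\hat y\in\K_K\otimes e+\R^d\otimes S_K .
\]
Apply the orthogonal projection $I\otimes P_{S_K^\perp}$ to $Q^\top(\hat y-x^*)$ and use~\eqref{eq:dist}. This gives
\[
\|\hat y-x^*\|^2\ge\Theta^{-2}\big(1-\|P_{S_K}e\|^2\big).
\]

To bound the last term, build $S_{k+1}$ from $S_k$ one vector at a time. First add the $X_j$ with $b_j\in\mathcal E_k$. They are orthogonal to $S_k+\R e$, so they leave the projection of $e$ unchanged. For each remaining $X_j$, its component orthogonal to the current subspace is isotropic in the orthogonal complement, which has dimension at least $n-Kd$. Adding it increases the expected squared projection of $e$ by at most $1/(n-Kd)$. At most $Kd$ vectors are added in total, so
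\[
\E\|\hat y-x^*\|^2\ge\Theta^{-2}\Big(1-\frac{Kd}{n-Kd}\Big).
\]
This holds for every seed, and hence for randomized algorithms. As $L'\uparrow L$, we have $\Theta\to\cosh(K\omega)$. Choosing $L'$ close to $L$ and $n$ large proves the theorem. \qed

\end{document}
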